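# Goal-Oriented Quantization in Polynomial Time: Near-Optimal Rates and Sharp Limits for Affine Goals and Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver must minimize a goal function $f(x;g)$ from a short description of a parameter $g\in\mathbb R^p$. A good codebook for this task is typically exponentially large. This paper shows that it need not be constructed when the goal is affine in $g$ and the source is log-concave. No smoothness of the goal or convexity of the decision set is required. First, the least entropy $H^\star(\varepsilon)$ compatible with an optimality loss $\varepsilon$ is compared, at every resolution, with the probabilities of explicit convex sets. Second, for sources on a cube with Lipschitz log-density, a variable-length quantizer is designed that runs in polynomial time, accesses the goal only through a solver, and never loses more than $\varepsilon$. Up to a factor $1+\eta$, for any fixed $\eta>0$, and a logarithmic term, its mean length is at most $H^\star(\varepsilon)+\frac p2\log p+O(p)$, and also at most $H^\star(\varepsilon/p^3)$. Third, the coefficient $\frac12$ is proved optimal among all schemes that make polynomially many solver calls. Finally, under a standard cryptographic assumption, no comparable quantizer exists for two-stage linear programs whose parameter enters the constraints.

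## I. Introduction

Consider a scheduler that assigns $k$ users to $k$ frequency bands. Its input consists of $k^2$ real utilities, but the best assignment can be written with about $\log k!$ bits. Far fewer bits may suffice if the utilities are predictable or if a small loss is tolerated. Goal-oriented quantization (GOQ) aims at this smallest number of bits. However, a quantizer that spends only 100 bits already has $2^{100}$ representatives, which cannot be trained, stored, or searched.

Zou, Zhang, Lasaulce, Saludjian, and Poor [1] formulated GOQ for a general goal function. They approximated the optimality loss (OL) of smooth goals at high resolution and derived a Lloyd-type algorithm. They asked how the goal determines the required quantization resources. They also left open the case of non-smooth goals, the analysis of complexity, and the design of vector quantizers in growing dimension. We address these questions for goals that are affine in the parameter. This class contains linear, quadratic, and combinatorial programs with an uncertain linear cost.

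Existing goal-oriented designs use explicit codebooks or optimized transforms [1]–[4]. Compressing the optimal decision alone can be arbitrarily suboptimal [5], and rate-distortion benchmarks for tasks have been computed numerically [6]. For affine goals the OL is a possibly non-smooth Bregman divergence [7]. A sharp asymptotic formula is known for smooth divergences in fixed dimension [8]. Approximation algorithms are known for divergences comparable to a quadratic one [9], but they list the codebook. For the squared error, dithered scalar quantization is within a constant number of bits per dimension of the optimum [10]. Efficient lossless compression [11] and relative entropy coding [12] take the object to be described as given, whereas in GOQ it has to be chosen. To our knowledge, no earlier design for general affine goals approaches the best quantizer in time polynomial in the dimension and the number of bits.

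The difficulty is that the encoder cannot find the optimal regions. Our main step shows that, for a log-concave source, it does not need them. A convex set computed from the current parameter contains only good representatives, and on average it is almost as probable as a region of the best quantizer.

Several tools are borrowed. We use Macbeath regions, which underlie economical coverings of convex bodies [14], [15], and estimate them by rearrangement, as Kiener did for related functionals [16]. Convex regions come from the entropy-constrained assignment rule of [17]. The staged encoder adapts ideas from protocol compression [13] and relative entropy coding [12].

Sec. II defines the problem. Sec. III gives the analysis and Sec. IV the algorithm. Sec. V establishes the two impossibility results, Sec. VI treats resource allocation, and Sec. VII concludes.

## II. Problem Formulation

Throughout, $\log$ is in base 2. The parameter $g$ has a law $\mu$ with a log-concave density on $\mathbb R^p$. Its coordinates may be dependent.

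**Definition II.1.** A goal function is *affine* if
$$f(x;g)=c(x)-\langle a(x),g\rangle+f_0(g),\qquad x\in\mathcal X,\ g\in\mathbb R^p,$$
where the set of pairs $(a(x),c(x))$ is compact. Its *rank* $r\le p$ is the dimension of the span of $a(\mathcal X)-a(\mathcal X)$, and we assume $r\geq1$. Let $\chi(g)$ be a measurable choice of minimizer, and put
$$\ell(x;g)=f(x;g)-f(\chi(g);g).$$
A *solver call* at $z\in\mathbb R^p$ returns $\chi(z)$, $a(\chi(z))$, and $c(\chi(z))$.

**Definition II.2.** A quantizer $Q$ measurably assigns to $g$ an index $m(g)$ in a countable set, and to each index a decision $x_m$. Its OL is $L(Q)=\mathbb E\,\ell(x_{m(g)};g)$, and $H(Q)$ is the entropy of $m(g)$. Set
$$H^\star(L)=\inf\{H(Q):L(Q)\le L\}.$$

An $M$-level quantizer has $H(Q)\le\log M$, so $H^\star$ is a more demanding benchmark than the fixed-rate one of [1]. It also allows arbitrary decisions $x_m$. Our own quantizer keeps the architecture of [1]: the receiver decodes a representative $z$ and applies $\chi(z)$. Conventional quantization corresponds to the affine goal $\|x-g\|^2$.

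Three properties will be used repeatedly. The function $\ell(x;\cdot)$ is nonnegative and convex. It is Lipschitz with constant $\operatorname{diam}a(\mathcal X)$. The difference $\ell(x;\cdot)-\ell(x';\cdot)$ is affine.

## III. Analysis at Arbitrary Resolution

### A. Convex sets of good representatives

A representative $z$ is good for $g$ if $\ell(\chi(z);g)\le\varepsilon$. This condition need not be convex in $z$. We therefore exchange the two arguments and set
$$D_g(w)=\ell(\chi(g);w).$$
This function is convex, vanishes at $g$, and is evaluated with two solver calls. For $\varepsilon>0$ and $0<\lambda<1$, define the convex set
$$K^\varepsilon_\lambda(g)=\{g+\lambda(w-g):\ w\in\mathbb R^p,\ \lambda D_g(w)\le(1-\lambda)\varepsilon\}.\tag{1}$$

**Proposition III.1.** For an affine goal, every $z\in K^\varepsilon_\lambda(g)$ satisfies $\ell(\chi(z);g)\le\varepsilon$.

*Proof.* Write $z=(1-\lambda)g+\lambda w$ as in (1). The function $h=\ell(\chi(z);\cdot)-D_g$ is affine, with $h(z)\le0$ and $h(w)\ge-D_g(w)$. Hence
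$$(1-\lambda)\,\ell(\chi(z);g)=(1-\lambda)h(g)=h(z)-\lambda h(w)\le\lambda D_g(w)\le(1-\lambda)\varepsilon.\qquad\blacksquare$$

*Example.* If $D_g(w)=\frac12(w-g)^{\mathrm T}\mathbf A(w-g)$, then $K^\varepsilon_{1/2}(g)$ is the ellipsoid $(z-g)^{\mathrm T}\mathbf A(z-g)\le\varepsilon/2$. The sets (1) thus take over the role of the weighting matrix of [1]. They remain meaningful for a finite decision set, where that matrix vanishes almost everywhere.

### B. How the goal determines the number of bits

Define
$$\Phi(\varepsilon)=\mathbb E\log\frac1{\sup_{0<\lambda<1}\mu(K^\varepsilon_\lambda(g))}$$
and, for $s\ge0$,
$$\Gamma_r(s)=\min\Big\{\frac r2\log r+r\log(1+s)+14r,\ \ 2+77\,r^{3/2}\sqrt s\Big\}.\tag{2}$$

**Theorem III.2.** For every affine goal of rank $r$, every log-concave source, every $\varepsilon>0$, and every $L\ge0$,
$$\Phi(\varepsilon)\le H^\star(L)+\Gamma_r(L/\varepsilon),\tag{3}$$
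$$H^\star(\varepsilon)\le\Phi(\varepsilon)+\log(1+\Phi(\varepsilon))+2.\tag{4}$$

*Proof.* See Appendix A. $\blacksquare$

Up to a logarithmic term and an absolute constant, $\Phi(\varepsilon)$ therefore lies between $H^\star(\varepsilon)$ and $H^\star(\varepsilon/r^3)$. No optimization over codebooks appears in its definition. In this sense, an affine goal is easy to quantize exactly when the optimal decision for a typical parameter remains nearly optimal on a set of large probability. The bounds involve no curvature, condition number, or number of constraints.

## IV. Proposed Quantization Algorithm

### A. Main result

For computation we make the following assumption.

**(S)** The source has a density proportional to $e^{-U}$ on $\mathcal G=[0,1]^p$, where $U$ is convex and can be evaluated. A number $\Lambda\ge1$ is known that bounds both the Lipschitz constant of $U$ and $\operatorname{diam}a(\mathcal X)$.

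For $0<\varepsilon\le1$, put
$$b=\lceil\log(4p\Lambda/\varepsilon)\rceil,\qquad n=pb.$$
Rounding each coordinate of $g$ to $b$ bits moves $g$ by at most $\varepsilon/\Lambda$. Uniform quantization therefore guarantees a loss at most $\varepsilon$ with $n$ bits. Running time counts real arithmetic operations, evaluations of $U$, and solver calls.

**Theorem IV.1.** Assume that the goal is affine of rank $r$ and that (S) holds. Let $0<\eta\le1$. There is a prefix-free code, using shared random bits, whose encoder and decoder run in time $n^{O(1/\eta)}$ and which has the following properties.

1. The decoded representative $z$ always satisfies $\ell(\chi(z);g)\le\varepsilon$.
2. The length never exceeds $n+1$, and its mean is at most
$$(1+\eta)\inf_{L\ge0}\big[H^\star(L)+\Gamma_r(2L/\varepsilon)\big]+O(\eta^{-1}\log n).\tag{5}$$

The implied constants are absolute.

*Proof.* See Appendix B. $\blacksquare$

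Table I lists three choices of $L$. The same code satisfies all three bounds and does not need to know $r$.

**Table I. Bounds on the bracket in (5)**

| $L$ | Bound | Limit for polynomially many solver calls, $r=p$ (Sec. V) |
|---|---|---|
| $\varepsilon$ | $H^\star(\varepsilon)+\frac r2\log r+O(r)$ | The coefficient $\frac12$ is optimal |
| $\varepsilon/r$ | $H^\star(\varepsilon/r)+O(r)$ | The divisor $r$ is optimal up to a factor $O(\log r)$ |
| $\varepsilon/r^3$ | $H^\star(\varepsilon/r^3)+O(1)$ | The best exponent of $r$ lies between 1 and 3 |

The loss guarantee holds for every value of the random bits. For a given goal, some value of these bits therefore yields a deterministic quantizer satisfying (5).

### B. Construction

For $\lambda\in\{j/(4p):1\le j<4p\}$, the encoder uses the weight
$$W(z)=2^{-\kappa\max(\psi(z),0)},\qquad \psi(z)=\lambda D_g\Big(g+\frac{z-g}\lambda\Big)-(1-\lambda)\frac\varepsilon2,\qquad\kappa=\frac{8p(n+4)}\varepsilon .$$
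This weight is log-concave and equals 1 on $K_\lambda^{\varepsilon/2}(g)$.

Bisect the coordinates of $\mathcal G$ cyclically to obtain a binary tree of boxes of depth $N=p\lceil\log(\kappa\Lambda\sqrt p)\rceil=O(n)$. The tree is never stored. For a box $B$, put $\overline W(B)=\mathbb E_\mu[W\mid B]$, and let $\widehat W(B)$ be an estimate of it within a factor 2. Let $\Theta=\lceil n^{C_0/\eta}\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Algorithm 1: Goal-oriented encoder**

1. Choose the $\lambda$ with the largest $\widehat W(\mathcal G)$, and set $B=\mathcal G$.
2. Using fresh shared bits, draw $64\Theta n$ independent approximate samples $z_j$ from $\mu(\cdot\mid B)$. Examine them in order.
   - If $W(z_j)\ge\widehat W(B)/8$, record "stop" and $j$, set $z=z_j$, and go to Step 3.
   - Otherwise, follow the path from $B$ to the leaf containing $z_j$. If a box on this path has a child $B'$ with $\widehat W(B')\ge4\Theta\widehat W(B)$, record "continue", $j$, the depth of $B'$, and which child it is. Set $B=B'$ and restart Step 2.

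   If no sample is accepted, the search fails.
3. If the search succeeded, the record has at most $n$ bits, and $\ell(\chi(z);g)\le\varepsilon$, send 0 followed by the record. Otherwise send 1 followed by the $n$-bit rounding of $g$.

The decoder regenerates the indicated samples and recovers $z$. It uses the goal only afterwards, to take the decision $\chi(z)$.

## V. Limits of Efficient GOQ

### A. The coefficient 1/2 is optimal

Consider a randomized prefix-free scheme that accesses the goal only through the solver and whose decoder outputs $\chi(z)$ for some $z$. It may use shared randomness and unlimited computation. We count all solver calls, including those made for design and the final one.

**Theorem V.1.** Let $p\ge2$, $T\ge1$, and $\varepsilon>0$. Let $g$ be uniform on $[0,1]^p$, and put $L_0=(4\ln(2pT)+8)/p$. Suppose that a scheme makes at most $T$ solver calls and has OL at most $\varepsilon$ for every affine goal with $\operatorname{diam}a(\mathcal X)\le24$. Then there is such a goal for which $H^\star(L_0)\le p\log3$, while the mean length of the scheme is at least
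$$\frac{p-1}2\log\frac2{\pi e\,\varepsilon}.$$

*Proof.* See Appendix C. $\blacksquare$

Take $T$ polynomial in $p$ and $\varepsilon=L_0$. The best quantizer uses $O(p)$ bits, whereas the scheme needs $(\frac12-o(1))p\log p$. Hence a guarantee of the form
$$C\,H^\star(\varepsilon)+c\,p\log p+O(p+\log n)$$
is achievable in polynomial time for all $C>1$ and $c>\frac12$. It is impossible for $c<\frac12$, whatever the constant $C$. Taking $\varepsilon=AL_0$ shows that a length $O(p)$ requires $A=\Omega(p/\log p)$, which gives the other entries of Table I.

### B. Parameters in the constraints

Now let $f(x;g)$ be the value of a linear program in auxiliary variables, with fixed costs and constraints linear in those variables, $x$, and $g$. This *two-stage linear goal* is jointly convex, and $\chi$ is computable in polynomial time. Nevertheless, Theorem IV.1 does not extend to it.

We use the lossy functions of Peikert and Waters [20]. Under the decisional Diffie–Hellman (DDH) assumption, for each $\gamma>0$ there are two efficiently samplable, computationally indistinguishable distributions on polynomial-size Boolean circuits with $p$ inputs. With probability $1-o(1)$, a circuit from the first is injective, and a circuit from the second takes at most $2^{p^\gamma}$ values.

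**Proposition V.2.** Assume DDH, fix $0<\gamma<\frac12$, and let $g$ be uniform on $[0,1]^p$. Consider a probabilistic polynomial-time Turing machine that encodes $g$ from its binary digits and an explicit two-stage linear goal. Whatever the decoder, it cannot achieve, for all such goals and all large $p$, both an OL at most $\frac18$ and a mean length at most $p^{1-2\gamma}\big(1+H^\star(2^{-p})\big)$.

*Proof.* See Appendix D. $\blacksquare$

## VI. Application to Resource Allocation

Assumption (S) is kept in this section.

### A. Assignment and routing

Let $f(x;g)=\pm\langle x,g\rangle$, where $\mathcal X$ is a finite set of assignments, routes, or spanning trees. Then $H^\star(0)\le H(\chi(g))$. Taking $L=0$ in (5) gives a mean length at most
$$(1+\eta)H(\chi(g))+O(\eta^{-1}\log n).$$
For these problems the solver is efficient, and the running time remains polynomial for $\varepsilon=2^{-\mathrm{poly}(p)}$. An essentially optimal decision is thus conveyed at close to the entropy of the optimal one, without listing $\mathcal X$.

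### B. Power scheduling and spectral efficiency

Let $f(x;g)=\sum_i\varphi(x_i+g_i)$ on the simplex $\{x\ge0:\sum_ix_i=E\}$, with $E>0$. The choice $\varphi(y)=y^{\mathrm P}$ is the $\mathrm P$-th power of the scheduling goal of [1]. The choice $\varphi(y)=-\log y$ gives the spectral-efficiency loss, with $g_i$ the noise-to-gain ratio. The choice $\varphi(y)=y^2$ is affine, and we denote its loss by $\ell_2$.

Suppose that $g$ ranges over a box, rescaled to $\mathcal G$ for coding. Suppose also that $0<2\alpha\le\varphi''\le2\beta$ on an interval containing all possible values $x_i+g_i$. These goals share the water-filling decision $\chi_i=y_i-g_i$, where $y_i=\max(g_i,\nu)$ and $\nu$ is the water level. Moreover,
$$\ell(x;g)=\sum_i\big[\varphi(x_i+g_i)-\varphi(y_i)-\varphi'(y_i)(x_i-\chi_i)\big]+\sum_i\big[\varphi'(y_i)-\varphi'(\nu)\big]x_i .$$
Each term is an integral of $\varphi''$ against a nonnegative weight, so $\alpha\ell_2\le\ell\le\beta\ell_2$.

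Run Algorithm 1 on the quadratic goal with tolerance $\varepsilon/\beta\le1$. The loss for $f$ is then at most $\varepsilon$. The bound (5) holds with the benchmark $H^\star(L)$ of $f$ and with $\Gamma_r(2\beta L/(\alpha\varepsilon))$ in place of $\Gamma_r(2L/\varepsilon)$.

## VII. Conclusion

For affine goals and log-concave sources, the number of bits that a task requires is governed by explicit convex sets. Under (S), a solver is enough to approach this number in polynomial time. Up to a factor $1+\eta$ in rate, the worst-case price at equal loss is $(\frac12+o(1))\log p$ bits per dimension. For two-stage linear goals with uncertain constraints, even a crude approximation would break DDH.

Several questions remain. We have not determined the best exponent in the last row of Table I. The code has variable length, and the degree of its polynomial running time is large, so a practical version would need faster sampling. Theorem V.1 concerns solver access, and particular explicit goals may admit a smaller overhead.

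## Appendix A: Proof of Theorem III.2

We write $K_\lambda(g)$ for $K_\lambda^\varepsilon(g)$.

### 1. Preliminary facts

Let $P$ have a log-concave density $e^{-U}$ on $\mathbb R^r$, and put $u=U-\inf U$. For $0<t<1$ and $U(g)<\infty$, convexity gives
$$U(g+t(w-g))\le U(w)+(1-t)\big(U(g)-U(w)\big).$$
Exponentiate and integrate over $w$ in a measurable set $S$. This gives
$$P\big(g+t(S-g)\big)\ge t^re^{-(1-t)u(g)}P(S).\tag{6}$$
Integrating instead over $\mathbb R^r$ and letting $U(g)\to\inf U$ gives $\mathbb E e^{(1-t)u}\le t^{-r}$. Take $t=\frac12$, and then use Jensen's inequality with $t\to1$. We obtain the known bounds (cf. [22])
$$\mathbb E e^{u/2}\le2^r,\qquad\mathbb E u\le r.\tag{7}$$

Next, for $0<\lambda,\lambda'<1$,
$$K_{\lambda'}(g)\supset g+t\,(K_\lambda(g)-g),\qquad t=\min\Big\{\frac{\lambda'}\lambda,\frac{1-\lambda'}{1-\lambda}\Big\}.\tag{8}$$
Indeed, if $w$ is admissible for $\lambda$, then $w'=g+(t\lambda/\lambda')(w-g)$ satisfies $\lambda'D_g(w')\le t\lambda D_g(w)\le(1-\lambda')\varepsilon$. By (6) and (8), the supremum in $\Phi$ may be restricted to rational $\lambda$, so it is measurable.

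Finally, fix a decision $x$ and put $F=\ell(x;\cdot)$ and $v_g=a(\chi(g))-a(x)$. Then
$$D_g(w)=F(w)-F(g)-\langle v_g,w-g\rangle\ge0.\tag{9}$$
All losses depend only on the projection of the parameter onto the span of $a(\mathcal X)-a(\mathcal X)$. By (9), $v_g=\nabla F(g)$ almost everywhere, so the sets $K_\lambda(g)$ are cylinders determined by the projection of $g$. The regions constructed in Part 4 are cylinders too. Since projections preserve log-concavity, we may work in $\mathbb R^r$.

### 2. A lemma on symmetric neighborhoods

For a convex body $C\subset\mathbb R^r$, let
$$\sigma_C(g)=\frac{\operatorname{vol}(C\cap(2g-C))}{\operatorname{vol}C}.$$
This is the relative volume of the Macbeath region at $g$.

**Lemma A.1.** If $g$ is uniform on $C$, then $\mathbb E\,\sigma_C(g)^{-1/(r+1)}\le2\sqrt r$.

*Proof.* Scale $C$ to have the volume of the unit ball $B$. The Riesz rearrangement inequality [23, Thm. 3.7] states that $\int_S\mathbf 1_C*\mathbf 1_C$ does not decrease when $S$ and $C$ are replaced by centered balls of the same volumes. We have $\sigma_C(g)=(\mathbf 1_C*\mathbf 1_C)(2g)/\operatorname{vol}C$. Applying the inequality to a superlevel set gives
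$$\int(\sigma_C-t)_+\le\int(\sigma_B-t)_+\qquad(t>0).$$
The functions $\sigma_C$ and $\sigma_B$ have equal integrals and vanish outside $C$ and $B$, respectively. Therefore
$$\int_C(t-\sigma_C)_+\le\int_B(t-\sigma_B)_+ .$$
For $\alpha>0$ we have $y^{-\alpha}=\alpha(\alpha+1)\int_0^\infty(t-y)_+t^{-\alpha-2}\,dt$. It thus suffices to treat $C=B$.

Let $\|g\|=t\in(0,1)$. Consider the ellipsoid centered at $g$ with semi-axis $1-t$ along $g$ and semi-axes $\sqrt{1-t}$ in the orthogonal directions. A boundary point with axial displacement $(1-t)s$, $|s|\le1$, has squared norm
$$(t+(1-t)s)^2+(1-t)(1-s^2)=1-t(1-t)(1-s)^2\le1.$$
The ellipsoid lies in $B$ and, by symmetry, in $2g-B$. Hence $\sigma_B(g)\ge(1-t)^{(r+1)/2}$, and the expectation is at most
$$r\int_0^1t^{r-1}(1-t)^{-1/2}\,dt=4^r\Big/\binom{2r}r\le2\sqrt r.\qquad\blacksquare$$

### 3. One convex region

**Lemma A.2.** Let $P$ have a log-concave density on $\mathbb R^r$, and let $F=\ell(x;\cdot)$ satisfy $\mathbb E_PF\le L$. Then
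$$\Phi_P:=\mathbb E_P\log\frac1{\sup_\lambda P(K_\lambda(g))}\le\Gamma_r(L/\varepsilon).$$

*Proof of the first bound in (2).* Suppose first that $P$ is uniform on a convex body $C$. For $j\ge1$, put $C_j=C\cap\{F\le2^j(L+\varepsilon)\}$. These sets are convex, and $P(C_j)\ge1-2^{-j}$ by Markov's inequality. The least $J$ with $g\in C_J$ therefore satisfies $\mathbb EJ\le2$.

If $w\in C_J\cap(2g-C_J)$, the linear terms in (9) cancel:
$$D_g(w)\le D_g(w)+D_g(2g-w)=F(w)+F(2g-w)-2F(g)\le2^{J+1}(L+\varepsilon).$$
Every such $w$ is admissible in (1) for $\lambda=2^{-J-2}\varepsilon/(L+\varepsilon)$, and $g+\lambda(w-g)\in C$. Hence
$$P(K_\lambda(g))\ge\tfrac12\lambda^r\sigma_{C_J}(g).$$

Put $Y=\sigma_{C_J}(g)^{-1/(r+1)}$. Applying Lemma A.1 to each $C_j$ gives
$$\mathbb E[2^{-J}Y]\le\sum_{j\ge1}2^{-j}\cdot2\sqrt r=2\sqrt r.$$
By Jensen's inequality, $\mathbb E\log Y\le3+\frac12\log r$. Consequently,
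$$\Phi_P\le1+r\big(4+\log(1+L/\varepsilon)\big)+(r+1)\big(3+\tfrac12\log r\big).\tag{10}$$

For a general density $e^{-U}$, let $S=U(g)+\xi$, where $\xi$ is an independent standard exponential variable. The pair $(g,S)$ has density $e^{-s}\mathbf 1\{U(g)\le s\}$. Given $S=s$, the law $P_s$ of $g$ is uniform on the convex set $\{U\le s\}$. The density of $S$ is $q(s)=e^{-s}\operatorname{vol}\{U\le s\}$, and $P\ge q(s)P_s$ as measures. Thus
$$\Phi_P\le\mathbb E\log\frac1{q(S)}+\mathbb E\,\Phi_{P_S}.$$
The first term is the differential entropy of $S-\inf U$. This variable is nonnegative and has mean at most $r+1$ by (7), so its entropy is at most $\log(e(r+1))$. For the second term, use (10) with $\mathbb E_{P_S}F$ in place of $L$, followed by Jensen's inequality. The bound follows because
$$7r+4+\tfrac12\log r+\log(e(r+1))\le14r.$$

*Proof of the second bound in (2).* By continuity we may assume $L>0$. Let $\bar g$ be the mean of $P$. By (9),
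$$\Delta(g):=\int D_g\,dP\le L+\langle v_g,g-\bar g\rangle.$$

We first bound the tail of $\Delta$. If $g=\bar g+(1-s)(w-\bar g)$ with $0<s<1$, then (9) implies $\langle v_g,g-\bar g\rangle\le F(w)/s$. Also, $u(\bar g)\le r$ by (7) and Jensen's inequality. Apply (6), with center $\bar g$, to the set $\{F\le s\tau\}$. For $\tau>0$ this gives
$$P\{\langle v_g,g-\bar g\rangle\le\tau\}\ge(1-s)^re^{-sr}P\{F\le s\tau\}\ge1-2sr-\frac L{s\tau}.$$
Choosing $s=\sqrt{L/(2r\tau)}$ bounds the complementary probability by $2\sqrt{2rL/\tau}$. If $s\ge1$, this bound is trivial. Using it at $\tau/2$, we obtain
$$P\{\Delta>\tau\}\le4\sqrt{rL/\tau}\tag{11}$$
for $\tau\ge2L$. For smaller $\tau$, (11) is again trivial.

By Markov's inequality, $P\{w:D_g(w)\le2\Delta(g)\}\ge\frac12$. These points $w$ are admissible for $\lambda=\varepsilon/(\varepsilon+2\Delta(g))$. If $\Delta(g)=0$, we let $\lambda\uparrow1$. By (6) and $1-\lambda\le\min\{1,\ln(1/\lambda)\}$,
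$$\ln\frac1{P(K_\lambda(g))}\le\ln2+r\ln\frac1\lambda+(1-\lambda)u(g)\le\ln2+3r\ln\frac1\lambda+(u(g)-2r)_+.$$
Since $y_+\le(2/e)e^{y/2}$, (7) gives $\mathbb E(u-2r)_+\le4/e^2<\ln2$. By (11),
$$\mathbb E\ln\Big(1+\frac{2\Delta}\varepsilon\Big)\le4\sqrt{\frac{2rL}\varepsilon}\int_0^\infty\frac{dy}{(1+y)\sqrt y}=4\pi\sqrt{\frac{2rL}\varepsilon}.$$
The result follows from $12\pi\sqrt2/\ln2<77$. $\blacksquare$

### 4. An arbitrary quantizer

Let $L>0$, and let $Q$ satisfy $L(Q)\le L$ and $H(Q)<\infty$. Denote its positive index probabilities by $q_m$. The function $t\mapsto\Gamma_r(t/\varepsilon)$ is concave and nondecreasing. Let $\beta\ge0$ be the slope of a supporting line at $L$.

Reassign each $g$ to the least index that minimizes
$$\beta\,\ell(x_m;g)+\log(1/q_m).$$
A minimum exists because only finitely many $q_m$ exceed any positive number. Differences of these functions are affine, so the new regions are convex.

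Let the new regions have probabilities $q'_m$, conditional laws $P_m$, and conditional mean losses $L_m$. Put $H'=\sum q'_m\log(1/q'_m)$ and $L'=\sum q'_mL_m$. Since $H'\le\sum q'_m\log(1/q_m)$, the reassignment gives
$$H'+\beta L'\le H(Q)+\beta L.$$
Each $P_m$ with $q'_m>0$ is log-concave, and $\mu\ge q'_mP_m$. By Lemma A.2,
$$\Phi(\varepsilon)\le H'+\sum_mq'_m\Gamma_r(L_m/\varepsilon)\le H'+\Gamma_r(L/\varepsilon)+\beta(L'-L)\le H(Q)+\Gamma_r(L/\varepsilon).$$
This proves (3). The case $L=0$ follows by letting $L\downarrow0$.

To prove (4), assume $\Phi(\varepsilon)<\infty$ and draw $z_1,z_2,\ldots$ independently from $\mu$. Let $J$ be the first index with $z_J\in K_\lambda(g)$ for some rational $\lambda$. By Proposition III.1, the loss of $\chi(z_J)$ is at most $\varepsilon$. Given $g$, the index $J$ is geometric, so $\mathbb E\log J\le\Phi(\varepsilon)$. With $I=\lfloor\log J\rfloor$,
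$$H(J)\le\mathbb EI+H(I)\le\Phi(\varepsilon)+\log\big(e(1+\Phi(\varepsilon))\big).$$
Conditioning on the codebook does not increase entropy, so some fixed codebook satisfies (4). $\blacksquare$

## Appendix B: Proof of Theorem IV.1

We use the following consequence of the algorithms of Lovász and Vempala [18]. Let $V$ be a convex, $\Lambda'$-Lipschitz function on a box $B\subset[0,1]^p$, given by an evaluation oracle. In time polynomial in $p$, $\log(2+\Lambda')$, and $1/\delta$, one can:

- draw a point of $B$ whose law is within total variation $\delta$ of the density proportional to $e^{-V}$;
- estimate $\int_Be^{-V}$ within a factor $\sqrt2$, with probability at least $1-\delta$.

**Running time and loss.** The function $\psi$ is convex and $\Lambda$-Lipschitz. The result above therefore applies to $U$ and to $U-\ln W$, and it provides the samples and the estimates $\widehat W(B)$.

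Call one execution of Step 2 a *stage*. Each stage but the last increases the depth of $B$, so there are at most $N+1$ stages. The numbers of samples and estimates are thus polynomial in $n$ and $\Theta$. We take the sampling error to be $1/(64\Theta)$, and we choose the estimation confidence so that all estimates are accurate with probability at least $1-1/n$. The running time is $n^{O(1/\eta)}$.

Step 3 guarantees the loss $\varepsilon$ and the maximal length $n+1$. The fields of the record have fixed lengths and the last stage is marked, so the code is prefix-free.

**Success of a stage.** Call $z\in B$ *useful* if $W(z)\ge\overline W(B)/4$, or if a box on the path from $B$ to the leaf of $z$ has a child $B'$ with $\overline W(B')>16\Theta\overline W(B)$. When the estimates are accurate, a useful sample is accepted.

Draw $z$ exactly from $\mu(\cdot\mid B)$. The values of $\overline W$ along its path form a martingale. Stop it at the first box that is a leaf or has a child as above. The stopped value is at most $16\Theta\overline W(B)$.

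Leaves have diameter at most $1/(\kappa\Lambda)$, so $W$ varies on each leaf by a factor at most 2. If $z$ is not useful, the martingale therefore stops at a leaf with a value below $\overline W(B)/2$. Optional stopping gives
$$1\le16\Theta\Pr(z\text{ is useful})+\tfrac12.$$
Each approximate sample is thus useful with probability at least $1/(64\Theta)$. Given the past, a stage has no useful sample with probability at most $e^{-n}$.

For each $g$, outside an event of probability $1/n+(N+1)e^{-n}=O(1/n)$, all estimates are accurate and the search succeeds. The exceptional event contributes $O(1)$ to the mean length, and we exclude it from now on.

**Length.** Put $Z=\overline W(\mathcal G)$. Each "continue" multiplies $\overline W(B)$ by at least $\Theta$, and $\overline W\le1$. There are therefore at most $1+\log(1/Z)/\log\Theta$ stages. For $C_0$ large enough, each stage costs at most
$$\log\Theta+C_0\log n\le(1+\eta)\log\Theta$$
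bits. The final point satisfies $W(z)\ge Z/16$.

If $Z\ge2^{-n}$, then
$$\psi(z)\le\frac{n+4}\kappa=\frac\varepsilon{8p}\le(1-\lambda)\frac\varepsilon2.$$
Hence $z\in K_\lambda^\varepsilon(g)$, and the loss test in Step 3 is passed. The rounding of $g$ is then sent only if it is shorter than the record. If $Z<2^{-n}$, then $n<\log(1/Z)$. In both cases the transmitted length is at most
$$(1+\eta)\log(1/Z)+O(\eta^{-1}\log n).$$

By Step 1, $Z\ge\frac14\mu(K_\lambda^{\varepsilon/2}(g))$ for every $\lambda$ in the grid. Any $\lambda\in(0,1)$ can be rounded toward $\frac12$ to a grid point, with $t\ge1-1/(2p)$ in (8). By (6) and (7), applied to $\mu$ in dimension $p$, this rounding costs $O(1)$ bits on average. Thus
$$\mathbb E\log(1/Z)\le\Phi(\varepsilon/2)+O(1),$$
where the expectation is restricted to the non-exceptional event. Inequality (3) now gives (5). $\blacksquare$

## Appendix C: Proof of Theorem V.1

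We hide a good codebook from the solver, in the spirit of oracle lower bounds in convex geometry [19].

Replace $g$ by $(2g-\mathbf 1)/\sqrt p$, which is uniform on a cube inscribed in the unit ball $B$. The *base goal* is $\|x-g\|^2$ with $x\in3B$. The *augmented goal* has $M=3^p$ further decisions, with costs
$$\|t_m-g\|^2-\rho^2,\qquad\rho=(2pT)^{-1/p},$$
where the $t_m$ are independent and uniform in $3B$. Ties are resolved in favor of the base decision. Both goals are affine, with $\operatorname{diam}a(\mathcal X)\le24$ in the original coordinates.

**The hidden codebook is good.** The quantizer that selects the nearest $t_m$ has entropy at most $p\log3$. Its loss is $(d^2-\rho^2)_+$, where $d=\min_m\|t_m-g\|\le4$. For $s\le2$,
$$\Pr(d>s)=\big(1-(s/3)^p\big)^M\le e^{-s^p}.$$
Averaged over the $t_m$, its OL is therefore at most
$$1-\rho^2+\int_1^2 4e^{-s^p}ds+12e^{-2^p}\le\frac{2\ln(2pT)+4}p=\frac{L_0}2.$$
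By Markov's inequality, the event $\mathcal E$ that this OL is at most $L_0$ has probability at least $\frac12$.

**The scheme rarely sees it.** At a query $z$, the base solver returns the projection $z'$ of $z$ onto $3B$. We have
$$\|t_m-z\|^2\ge\|t_m-z'\|^2+\|z'-z\|^2.$$
The augmented solver thus answers differently only if some $t_m$ is within $\rho$ of $z'$. This has probability at most $M(\rho/3)^p=1/(2pT)$.

Fix $g$ and all random bits of the scheme. Its queries on the base goal do not depend on the $t_m$. The two executions therefore differ with probability at most $1/(2p)$, and with probability at most $1/p$ given $\mathcal E$. Let $R_0$ be the mean length on the base goal. By averaging, some augmented goal in $\mathcal E$ has mean length at least $(1-1/p)R_0$.

**The base goal is expensive.** On the base goal, the output $\hat x$ satisfies $\mathbb E\|\hat x-g\|^2\le\varepsilon$. The prefix property and the Shannon lower bound give
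$$R_0\ge I(g;\hat x)\ge p\log\frac2{\sqrt p}-\frac p2\log\frac{2\pi e\varepsilon}p=\frac p2\log\frac2{\pi e\varepsilon}.\qquad\blacksquare$$

## Appendix D: Proof of Proposition V.2

We simulate a circuit by a linear program, as in proofs of P-completeness [21].

Let $\mathsf C:\{0,1\}^p\to\{0,1\}^d$ consist of NOR gates, with distinct output gates. Put $\omega=pd\,2^p$. Replace input $i$ by
$$\big(\omega(g_i-\tfrac12)\big)_+-\big(\omega(g_i-\tfrac12)-1\big)_+,$$
and replace a gate with inputs $y,y'$ by $(1-y-y')_+$. This defines a map $h:[0,1]^p\to[0,1]^d$. Let $s_i=\mathbf 1\{g_i>\frac12\}$. Then $s$ is uniform on $\{0,1\}^p$, and $h(g)=\mathsf C(s)$ except with probability at most $p/\omega$.

The computation consists of units $y_j^\star=(\alpha_j(g,y^\star_{<j}))_+$ for $1\le j\le S$. Each $\alpha_j$ is affine, and the absolute values of its coefficients on earlier units sum to at most 4. For $x\in[0,1]^d$, define
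$$f(x;g)=\min_y\Big\{\sum_jw_jy_j+\|x-y_{\rm out}\|_1:\ y_j\ge0,\ y_j\ge\alpha_j(g,y_{<j})\Big\},\qquad w_j=16^{S-j+1}.$$
This is a two-stage linear goal of polynomial size.

We check that $y^\star$ is optimal. For a feasible $y$, put $e_j=y_j-(\alpha_j(g,y_{<j}))_+\ge0$. By induction,
$$|y_k-y_k^\star-e_k|\le\sum_{j<k}4^{k-j}e_j.$$
The cost of $y$ minus that of $y^\star$ is therefore at least
$$\sum_je_j\Big(w_j-\sum_{k>j}4^{k-j}w_k-\sum_{k\ge j}4^{k-j}\Big)\ge0,$$
since each subtracted sum is at most $w_j/3$. Hence $\ell(x;g)=\|x-h(g)\|_1$.

Suppose that the encoder in the statement exists. If $\mathsf C$ is lossy, the quantizer $x=\mathsf C(s)$ shows that $H^\star(2^{-p})\le p^\gamma$. The mean length is then $o(p)$, so the message exceeds $p/2$ bits with probability $o(1)$.

If $\mathsf C$ is injective, an OL at most $\frac18$ implies $\|\hat x-\mathsf C(s)\|_1<\frac12$ with probability at least $\frac34-o(1)$. On this event, $\hat x$ determines $s$. The probability of recovering $s$ from a message of at most $p/2$ bits is at most $2^{1-p/2}$. The message thus exceeds $p/2$ bits with probability at least $\frac34-o(1)$.

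Running the encoder once on random digits and measuring the length therefore distinguishes the two circuit distributions. This contradicts DDH. $\blacksquare$
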